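# An elementary proof of the limits of squared Euclidean distance regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dereziński and Warmuth showed that the columns of a random $n\times n$ sign matrix are hard to learn for algorithms that predict with linear combinations of the training instances. After $k$ examples, the average loss is at least $4C(\frac1{20}-\frac kn)$, for every kernel and every loss that charges at least $C$ for a wrong sign. Their proof imports a bound on sign patterns from real algebraic geometry and ends by solving an entropy inequality numerically.

We give a self-contained proof of about one page, with the same constants and a smaller failure probability. Each sign pattern yields its own local minimum of a single regularized square loss, and a count of monomials bounds the number of these minima.

## 1 Introduction

A matrix $\mathbf M\in\{-1,1\}^{n\times n}$ describes $n$ learning problems on a common set of instances. The instances are its rows, and column $j$ holds the labels of problem $j$. A learner sees $k$ labeled rows and must then predict the whole column. When $\mathbf M$ is random, $O(\log n)$ labels identify the column with high probability.

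Gradient Descent and other algorithms based on squared Euclidean regularization keep their weight vector in the span of the training instances. Dereziński and Warmuth [DW14, Theorem 3] proved that such algorithms need $\Omega(n)$ examples to reach a small average loss. This remains true if the instances are first expanded by a feature map, even one tailored to $\mathbf M$.

The predictions of such an algorithm form a matrix of rank at most $k$. The whole difficulty is to show that these matrices have few sign patterns. We prove directly that they have at most
$$81^{2kn}\cdot 3^{\lceil n^2/10\rceil}.$$
We use only that a continuous function tending to infinity attains its minimum on a nonempty closed set, that the gradient vanishes at an interior minimum, and that the dimension of a vector space is at most the size of a spanning set. The exponent in our bound is affine in $k$, so the theorem then follows from Markov's inequality in one line.

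**Related work**

The learning model is due to Warmuth and Vishwanathan [WV05], who treated the square loss. We keep the reduction of [DW14] from general losses to sign patterns, as well as the plan of taking a union bound over the patterns.

The count used in [DW14] is Srebro's refinement [Sre04] of a bound of Alon, Frankl and Rödl [AFR85]. These two bounds rest, respectively, on Warren's theorem [War68] and on the Milnor–Thom theorem [Mil64]. Both theorems control the connected components of real algebraic or semialgebraic sets through general position arguments and Bézout's theorem. For *zero* patterns, Rónyai, Babai and Ganapathy [RBG01] replaced algebraic geometry by a dimension count, but their argument does not give a bound on signs (see [BPR09, Section 3.1]).

The devices in our proof have known sources. Multiplying polynomials in blocks, with one extra variable per block, comes from [AFR85, Alo86], where it prepares an application of the Milnor–Thom theorem. Writing $F\ne0$ as $tF=1$ is the Rabinowitsch trick. Adding high even powers, so that the critical equations have pure powers as leading terms, is standard in the critical point method [BPR06, Chapter 12]. The closest instance we know is [Mei26, Section 2.2], which adds sixth powers to a sum of squares and works with the resulting monomial basis to decide feasibility.

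Our contribution is to combine these devices in one objective function that separates all the sign patterns. Giving different exponents to the original and the extra variables makes the count strong enough for the constants of [DW14]. The resulting proof needs no Bézout theorem, general position argument, topological bound, entropy estimate or numerical computation.

**Outline**

Section 2 fixes the model, and Section 3 contains the entire proof. Section 4 records what the same argument gives for arbitrary polynomials. Section 5 notes two questions that it leaves open.

## 2 Notations

Let $\mathbf Z$ be the matrix whose $i$-th row is the image of the $i$-th row of $\mathbf M$ under the feature map, and let $\widehat{\mathbf Z}$ consist of its $k$ training rows. The feature map may depend on $\mathbf M$, but it is the same for all $n$ targets. An algorithm *predicts with linear combinations of expanded training instances* if its weight vector for target $j$ is $\widehat{\mathbf Z}^\top\mathbf a_j$ for some $\mathbf a_j\in\mathbb R^k$. With $\mathbf A=[\mathbf a_1,\dots,\mathbf a_n]$, its linear activations form the prediction matrix
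$$\mathbf P=(\mathbf Z\widehat{\mathbf Z}^\top)\,\mathbf A .$$
This is an $n\times k$ matrix times a $k\times n$ matrix, even when the feature space has infinite dimension. The *average loss* of the algorithm is $\frac1{n^2}\sum_{i,j}L(P_{ij},M_{ij})$.

**Definition 1** ([DW14]) *For $C>0$, a loss $L:\mathbb R\times\{-1,1\}\to\mathbb R_{\ge0}$ is $C$-regular if $ay\le0$ implies $L(a,y)\ge C$.*

The square, hinge and base-2 logistic losses are all $1$-regular. We apply $\operatorname{sign}$ entrywise, with $\operatorname{sign}(0)=1$, and write
$$\mathcal S_k=\{\operatorname{sign}(\mathbf U\mathbf V):\ \mathbf U\in\mathbb R^{n\times k},\ \mathbf V\in\mathbb R^{k\times n}\}.$$
This finite set does not depend on $\mathbf M$, and it always contains $\operatorname{sign}(\mathbf P)$.

## 3 Main Result

The following is Theorem 3 of [DW14], with an explicit failure probability.[1]

**Theorem 2** *Let $\mathbf M$ be uniformly distributed on $\{-1,1\}^{n\times n}$. With probability at least $1-3n\,(25/27)^{n^2/2}$, the following holds simultaneously for all $k$, all $C$-regular losses and all feature maps. Every algorithm that predicts with linear combinations of $k$ expanded training instances has average loss at least*
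$$4C\Big(\frac1{20}-\frac kn\Big).$$

**Proof** Fix $k$ and put $h=\lceil n^2/10\rceil$. The first two steps show that
$$|\mathcal S_k|\le 81^{2kn}\cdot3^{h}.\tag{1}$$

*Step 1: each sign pattern has its own critical point.* List the entries of $\mathbf U$ and $\mathbf V$ in one vector of variables $\mathbf u\in\mathbb R^{2kn}$, and let
$$f_{ij}(\mathbf u)=(\mathbf U\mathbf V)_{ij}+1 .$$
Split these $n^2$ polynomials into $h$ blocks of at most ten. Let $F_b$ be the product of the polynomials in block $b$, so that $\deg F_b\le20$. With further variables $\mathbf t\in\mathbb R^h$ and a parameter $\lambda>0$, define
$$Q=\sum_{b=1}^h\big(t_bF_b(\mathbf u)-1\big)^2,\qquad \Phi=Q+\lambda\Big(\sum_{a=1}^{2kn}u_a^{82}+\sum_{b=1}^h t_b^4\Big).$$

For each $\mathbf S\in\mathcal S_k$, choose $\mathbf U,\mathbf V$ with $\operatorname{sign}(\mathbf U\mathbf V)=\mathbf S$, scaled so that all negative entries of $\mathbf U\mathbf V$ are below $-1$. Then $S_{ij}f_{ij}(\mathbf u)>0$ for all $i,j$, and setting $t_b=1/F_b(\mathbf u)$ gives a point with $Q=0$. We have chosen finitely many points, so we can fix one $\lambda>0$ small enough that $\Phi<1$ at all of them.

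Now minimize $\Phi$ over the closed set
$$K_{\mathbf S}=\{(\mathbf u,\mathbf t):\ S_{ij}f_{ij}(\mathbf u)\ge0\text{ for all }i,j\}.$$
The minimum is attained because $\Phi\to\infty$ as $\|(\mathbf u,\mathbf t)\|\to\infty$, and it is less than $1$ by the choice of $\lambda$. No $f_{ij}$ vanishes at a minimizer, since its block would then contribute $(0-1)^2=1$ to $\Phi$, and all other terms are nonnegative.

Thus all the inequalities defining $K_{\mathbf S}$ are strict at the minimizer. It is an interior point, so $\nabla\Phi=0$ there. It also determines $\mathbf S$, through the signs of the $f_{ij}$. Taking one minimizer for each pattern gives a set $X$ of exactly $|\mathcal S_k|$ critical points of $\Phi$.

*Step 2: there are few critical points.* On $X$, the equations $\nabla\Phi=0$ read
$$u_a^{81}=-\frac1{82\lambda}\,\frac{\partial Q}{\partial u_a},\qquad t_b^{3}=-\frac1{4\lambda}\,\frac{\partial Q}{\partial t_b}.\tag{2}$$
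Define a weighted degree in which each $u_a$ counts $2$ and each $t_b$ counts $41$. Then $Q$ has weighted degree at most $2(41+2\cdot20)=162$. The left sides in (2) have weighted degrees $162$ and $123$. The right sides have weighted degrees at most $160$ and $121$, respectively.

Hence any monomial divisible by some $u_a^{81}$ or $t_b^3$ agrees on $X$ with a linear combination of monomials of smaller weighted degree. By induction, every polynomial agrees on $X$ with a linear combination of monomials in which each $u_a$ has exponent below $81$ and each $t_b$ has exponent below $3$. There are $81^{2kn}3^h$ such monomials.

On the other hand, polynomials span the $|X|$-dimensional space of all real functions on $X$. Indeed, for $\mathbf p\in X$, the polynomial $\mathbf z\mapsto\prod_{\mathbf q\in X\setminus\{\mathbf p\}}\|\mathbf z-\mathbf q\|_2^2$ is nonzero at $\mathbf p$ and vanishes on the rest of $X$. Therefore $|X|\le81^{2kn}3^h$, which proves (1).

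*Step 3: a random matrix is far from every pattern.* For fixed $\mathbf S$, let $D_{\mathbf S}$ be the number of entries in which $\mathbf S$ and $\mathbf M$ differ. It is a sum of $n^2$ independent fair bits, so $\mathbb E\,[9^{-D_{\mathbf S}}]=(5/9)^{n^2}$. Put $r=n^2/5-4kn$. Markov's inequality gives $\Pr[D_{\mathbf S}\le r]\le9^r(5/9)^{n^2}$, and so by (1),
$$\Pr\big[\exists\,\mathbf S\in\mathcal S_k:\ D_{\mathbf S}\le r\big]\ \le\ 3^{8kn+n^2/10+1}\cdot3^{2n^2/5-8kn}\cdot\Big(\frac59\Big)^{n^2}=\ 3\Big(\frac{25}{27}\Big)^{n^2/2}.$$

Sum this over $k=0,\dots,n-1$; for larger $k$ there is nothing to prove. With the stated probability, for every $k$, every pattern in $\mathcal S_k$ differs from $\mathbf M$ in more than $n^2/5-4kn$ entries. This applies in particular to $\operatorname{sign}(\mathbf P)$. Each differing entry has $P_{ij}M_{ij}\le0$ and so costs at least $C$. Dividing the total loss by $n^2$ gives the theorem. $\square$

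Our bound on the failure probability is below the $2^{-0.005n^2}$ of [DW14] for all $n\ge10$.[2] At $n=40$ it is less than $10^{-24}$, compared with about $0.004$.

Every $n\times n$ matrix of rank at most $k$ has its sign pattern in $\mathcal S_k$. Step 3 therefore also recovers the rigidity bound [DW14, Corollary 4].

**Corollary 3** *With the probability stated in Theorem 2, for all $0<k<n$, every real $n\times n$ matrix of rank at most $k$ disagrees in sign with $\mathbf M$ in at least $n^2/5-4kn$ entries.*

## 4 Other block sizes

Blocks of ten were chosen so that $k$ cancels in Step 3. The counting argument itself applies to any $s$ real polynomials $f_1,\dots,f_s$ of degree at most $d\ge1$ in $N$ variables. It bounds the number of their *strict* sign patterns, meaning those attained at points where none of them vanishes.

Use blocks of size at most $g$, replace the exponent $82$ by $4dg+2$, and replace the weight $41$ by $2dg+1$. Step 1 goes through, starting from any point that attains the given pattern. In Step 2, the left sides of the critical equations have weighted degrees $8dg+2$ and $6dg+3$, and the right sides at most $8dg$ and $6dg+1$. The number of strict sign patterns is therefore at most
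$$(4dg+1)^N\,3^{\lceil s/g\rceil}.$$
With $g=\lceil s/N\rceil$, this is at most $(12d\lceil s/N\rceil+3)^N$. For $s\ge N$, we recover Warren's bound $(4eds/N)^N$ with a larger absolute constant in place of $4e$.

## 5 Open problems

Like the original proof, ours is a counting argument and does not exhibit an explicit hard matrix. It also leaves open the conjecture of [DW14] that the bound extends to neural networks trained with weight decay. There the learned features vary with the target, so the prediction matrix need not have rank at most $k$.

## Footnotes

[1] The statement in [DW14] refers to $L$ once as the square loss. Its hypothesis and proof concern an arbitrary $C$-regular loss, and that is the version proved here.

[2] For $n\le20$ the loss bound holds for every $\mathbf M$. If $k\ge1$, the bound is nonpositive. If $k=0$, then $\mathbf P=\mathbf 0$ and every entry costs at least $C$.
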